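# Linear identities among the projection operators of polyhedral split feasibility problems with an operator of dense range

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous projection algorithms for the multiple-sets split feasibility problem (MSSFP) use the constraints only through a weighted sum of operators $I-P_C$ and $A^*(I-P_Q)A$. We determine all linear identities among these operators when the sets are polyhedra in real Hilbert spaces and $A$ is a fixed bounded linear operator with dense range. Every identity is a linear combination of elementary ones, each with at most four terms. They come from cutting a set by a hyperplane, splitting a set at a right angle, four hyperplanes in a pencil, and moving a constraint across $A$ when $A^*$ is a multiple of an isometry on the span of its normals. Under these assumptions, this decides which constraints give the same iteration operator in the algorithm of Xu and Shi. For a constraint with linearly independent normals, we also decide when it can be replaced by polyhedral constraints of lower rank, and when it can be moved from the range to the domain. The classification fails if either polyhedrality or density of the range is dropped.

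**Keywords:** Multiple-sets split feasibility problem; Split equality problem; Metric projection; Polyhedron; Valuation

## 1 Introduction and preliminaries

All Hilbert spaces in this paper are real. For a nonempty closed convex set $C$, let $P_C$ be the metric projection and $d_C$ the distance function. We call $R_C=I-P_C$ the *residual* of $C$. It is the gradient of $\frac12d_C^2$.

The split feasibility problem of Censor and Elfving [3] asks for $x\in C$ with $Ax\in Q$. Byrne [2] solved it by the iteration

$$x_{n+1}=P_C(x_n-\gamma A^*R_QAx_n).\tag{1.1}$$

Censor et al. [4] allowed several sets on each side and took projected steps with the operator

$$\sum_i\alpha_iR_{C_i}+\sum_j\beta_jA^*R_{Q_j}A.\tag{1.2}$$

Moudafi [12] studied problems in which two unknowns are coupled by a linear equation. Xu and Shi [17] considered both kinds of constraint together. They seek $w=(x,y)$ in $\operatorname{Fix}(T)=\operatorname{Fix}(T_1)\times\operatorname{Fix}(T_2)$ such that

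$$x\in\bigcap_iC_i,\quad A_1x\in\bigcap_iD_i,\quad y\in\bigcap_jQ_j,\quad B_1y\in\bigcap_j\Theta_j,\quad A_2x=B_2y.\tag{1.3}$$

With $Gw=A_2x-B_2y$ and

$$Mw=\Big(\sum_i\alpha_iR_{C_i}x,\ \sum_j\gamma_jR_{Q_j}y\Big),\qquad Nw=\Big(\sum_i\beta_iA_1^*R_{D_i}A_1x,\ \sum_j\delta_jB_1^*R_{\Theta_j}B_1y\Big),$$

their algorithm for the minimum-norm solution is

$$w_{n+1}=P_{\operatorname{Fix}(T)}\big[(1-\tau_n)Sw_n\big],\qquad S=I-\sigma_1M-\sigma_2\lambda_1N-\sigma_3\lambda_2G^*G.\tag{1.4}$$

The sets enter (1.4) only through a weighted sum of $M$ and $N$. This suggests two questions.

**Question 1.1** *Which weighted families of sets give the same operator $M$?*

**Question 1.2** *Which families give the same operator $S$? In particular, when can a term of $N$ be replaced by terms of $M$?*

Both questions ask for the linear identities among the terms of (1.2). Some such identities are classical. Moreau [11] proved that $P_K+P_{K^\circ}=I$ for a closed convex cone $K$, and the metric projection obeys inclusion–exclusion (see [15]). Zarantonello [18] determined when a sum of projections onto cones is a projection. The closest work we know is that of Bauschke, Bui and Wang [1, Theorem 3.10]. They characterized the linear combinations of projections that are again projections, by monotonicity together with an equation that must hold at every point. These results supply or test individual identities. To our knowledge, the space of all identities has not been described, even for polyhedra and without the operator $A$.

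We answer both questions for polyhedra, assuming in Question 1.2 that the linear operators are fixed and that $A_1,B_1$ have dense range. This setting includes the experiment in [17]. In Sect. 2, we answer Question 1.1 by recovering the constraints, up to elementary identities, from the divergence of their residual (see Theorem 2.3). In Sect. 3, we classify the identities that involve both sides of $A$ (see Theorem 3.5). Section 4 gives examples.

**Definition 1.3** A *polyhedron* is a nonempty intersection $C$ of finitely many closed half-spaces; the whole space is allowed. Its *normal space* $U(C)$ is the span of their normals, and its *rank* is $\dim U(C)$. The space $U(C)^\perp$ consists of the directions of the lines in $C$, so these notions depend only on $C$. Unless stated otherwise, a *cone* is a polyhedral cone with apex $0$.

For a Hilbert space $H$, let $\mathcal F(H)$ be the real vector space with one basis element $[C]$ for each polyhedron $C\subset H$. For $\xi=\sum c_i[C_i]$, put

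$$R_\xi=\sum c_iR_{C_i},\qquad f_\xi=\tfrac12\sum c_id_{C_i}^2 .$$

For a continuous affine function $\ell=\langle u,\cdot\rangle-b$, put $\{\ell\}=\|u\|^2[\ell^{-1}(0)]$ if $u\neq0$, and $\{\ell\}=0$ otherwise.

Let $A:H\to Y$ be a bounded linear operator between Hilbert spaces. A subspace $U\subset Y$ is *conformal* with factor $\lambda>0$ if $\|A^*v\|^2=\lambda\|v\|^2$ for all $v\in U$. A polyhedron in $Y$ is conformal if its normal space is. If $A$ has dense range, every polyhedron of rank at most one is conformal.

**Definition 1.4** An *identity* is a pair $(\xi,\eta)\in\mathcal F(H)\oplus\mathcal F(Y)$ such that $R_\xi+A^*R_\eta A=0$. The following elements are called the *rules*. The first two may be taken in $H$ or in $Y$, and the third is taken in $H$.

**(R1) Cutting.** If a hyperplane $E$ with closed sides $E^\pm$ meets $C$:
$$[C]+[C\cap E]-[C\cap E^+]-[C\cap E^-].$$

**(R2) Right angle.** If $U(C)\perp U(D)$:
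$$[C\cap D]-[C]-[D].$$

**(R3) Pencil.** For continuous affine functions $\ell,\ell'$ and real $s,t$:
$$\{s\ell+t\ell'\}-s(s-t)\{\ell\}-t(t-s)\{\ell'\}-st\{\ell+\ell'\}.$$

**(R4) Transfer.** If $Q\subset Y$ is conformal with factor $\lambda$:
$$\big(-\lambda[A^{-1}Q],\ [Q]\big).$$

We now collect some elementary facts.

**Lemma 1.5** *Every rule is an identity.*

*Proof* For (R1), fix $x$ and assume by symmetry that $P_Cx\in E^+$. Then $P_{C\cap E^+}x=P_Cx$. The point $P_{C\cap E^-}x$ lies in $E$. Otherwise it would be a local, hence global, minimizer of the distance to $x$ on $C$, and would equal $P_Cx$. Thus $P_{C\cap E^-}x=P_{C\cap E}x$.

For (R2), Pythagoras' theorem gives $d_{C\cap D}^2=d_C^2+d_D^2$. For (R3), use $f_{\{\ell\}}=\frac12\ell^2$ modulo constants and expand the squares.

For (R4), put $U=U(Q)$. The operator $\lambda^{-1/2}P_UA$ maps $A^*U$ isometrically onto $U$ and vanishes on $(A^*U)^\perp$. Hence $d_Q^2(Ax)=\lambda d^2_{A^{-1}Q}(x)$. □

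In the next two lemmas the space is finite dimensional, and $1_C$ is the indicator function of $C$, with values $0$ and $1$.

**Lemma 1.6** (cf. [5, 16])

(i) *If $\sum c_i1_{C_i}=0$ at every point, then $\sum c_i[C_i]$ is a linear combination of rules (R1).*

(ii) *Modulo (R1), every $[C]$ is a linear combination of translates of cones whose ranks do not exceed that of $C$.*

*Proof* (i) Cut successively by all the hyperplanes used to define the $C_i$. This turns $\sum c_i[C_i]$ into a combination of closed cells, of various dimensions, of their arrangement. Cutting does not change the corresponding sum of indicators. The indicators of the closed cells are linearly independent, as one sees by considering a cell of largest dimension. So the resulting combination is zero.

(ii) Write $C=\bigcap_k\{\ell_k\le0\}$, and let $\chi_k$ be the indicator of $\{\ell_k\le0\}$. If the normals are independent, $C$ is a translate of a cone. Otherwise $\sum\mu_k\ell_k$ is a constant $c$ for some $\mu\ne0$. After a change of sign, either $c>0$, or $c=0$ and some $\mu_k<0$. In both cases

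$$\prod_{\mu_k\ge0}\chi_k\prod_{\mu_k<0}(1-\chi_k)=0.$$

Expanding expresses $1_C$ through intersections of fewer of the half-spaces. Use induction and (i). □

**Lemma 1.7** (cf. [6, 9, 10]) *Let $C$ be a polyhedron.*

(i) *For a nonempty face $F$, including $C$ itself, let $N_F$ be the normal cone of $C$ along $F$, and let $\Pi_F$ be the orthogonal projection onto $\operatorname{span}N_F$. Then, almost everywhere,*
$$\sum_F1_{F+N_F}=1,\qquad \nabla^2\big(\tfrac12d_C^2\big)=\sum_F\Pi_F1_{F+N_F}.$$
*Moreover, $\operatorname{tr}\Pi_F=\operatorname{codim}F$ and $U(F+N_F)\subset U(C)$.*

(ii) *Let $p=P_Cx$, $v=x-p$ and $K=T_C(p)\cap v^\perp$, where $T_C(p)$ is the tangent cone. For all small $y$,*
$$d_C^2(x+y)=d_C^2(x)+2\langle v,y\rangle+d_K^2(y).$$

*Proof* (i) The sets $P_C^{-1}(\operatorname{ri}F)=\operatorname{ri}F+N_F$ partition the space. On each of them, $P_C$ is the projection onto $\operatorname{aff}F$. Each face is invariant along $U(C)^\perp$.

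(ii) Put $k=P_Ky$. Then $y-k$ belongs to $K^\circ=T_C(p)^\circ+\mathbb Rv$, the tangent cone of $T_C(p)^\circ$ at $v$. For small $y$, polyhedrality gives $p+k\in C$ and $v+y-k\in T_C(p)^\circ$. The last vector is orthogonal to $k$, so it is normal to $C$ at $p+k$. Hence $P_C(x+y)=p+k$, and the formula follows. □

*Remark 1.8* Finitely many polyhedra can always be handled in finite dimensions. Let $Y_0$ be the span of the normals of those in $Y$. Let $X$ be spanned by $A^*Y_0$ and the normals of those in $H$. Put $A_0=P_{Y_0}A|_X$. Then

$$P_{Y_0}A=A_0P_X,\qquad A_0^*=A^*|_{Y_0}.$$

An identity among the given polyhedra restricts to an identity for $A_0$. Every rule for $A_0$ extends to a rule for $A$ on adding $X^\perp$ or $Y_0^\perp$ to its sets. If $A$ has dense range, then $A_0$ is onto.

## 2 Linear identities for the operator $M$

In this section we consider constraints in one Euclidean space $X$.

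A *step function* is a linear combination of indicators of polyhedra. Step functions that agree almost everywhere are identified. Let $\mathcal S_r$ be the span of the indicators of polyhedra of rank at most $r$; this is the filtration of Varchenko and Gelfand [16]. A matrix function belongs to $\mathcal S_r$ if all its entries do. By Lemma 1.7, $\nabla^2d_C^2\in\mathcal S_r$ when $C$ has rank at most $r$.

Let $\mathcal E\subset\mathcal F(X)$ be spanned by the rules (R1), (R2) and the elements $[E]$ with $E$ a hyperplane. Thus $R_\nu$ is affine for every $\nu\in\mathcal E$. Put

$$\mathcal F_r=\mathcal E+\operatorname{span}\{[C]:\operatorname{rank}C\le r\}.$$

Rule (R2) with $C=D=X$ shows that $\mathcal F_0=\mathcal E$.

**Lemma 2.1** *Let $r\ge1$, and let the $C_i$ have rank at most $r$. If $\sum c_i1_{C_i}=0$ almost everywhere, then $\sum c_i[C_i]\in\mathcal F_{r-1}$.*

*Proof* First consider a single polyhedron $C$ of rank at most $r$ with empty interior. It lies in a hyperplane $E$ with a normal $u\in U(C)$. We have $C=E\cap(C+\mathbb Ru)$ and $U(C+\mathbb Ru)\subset U(C)\cap u^\perp$. By (R2), $[C]\in\mathcal F_{r-1}$.

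In general, choose a vector $z$ parallel to none of the hyperplanes defining the $C_i$. For $C=\bigcap_k\{\langle a_k,\cdot\rangle\le b_k\}$ among these sets, with bounding hyperplanes $E_k$, we have

$$\lim_{t\downarrow0}1_C(x+tz)=1_C(x)\prod_{k:\,\langle a_k,z\rangle>0}\big(1-1_{E_k}(x)\big).\tag{2.1}$$

For small $t>0$, the point $x+tz$ lies in an open cell of the arrangement, where $\sum c_i1_{C_i}$ vanishes. So the sum of the expressions (2.1), with coefficients $c_i$, is zero at every $x$.

Expand the products. This shows that $\sum c_i1_{C_i}$ equals, at every point, a combination of indicators of polyhedra with empty interior and rank at most $r$. Apply Lemma 1.6(i) and the first paragraph. □

The next proposition is the main step of this section. It is a geometric counterpart of the Dynkin–Specht–Wever argument [13], for a decomposition into faces and normal cones like that in Sah's Hopf algebra of spherical polytopes [14]. Neither theory is used in the proof.

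**Proposition 2.2** *Let $r\ge1$, and let $\xi$ be a combination of polyhedra of rank at most $r$. If $\operatorname{div}R_\xi=\sum b_j1_{D_j}$ almost everywhere, where the $D_j$ have rank at most $r$, then*

$$r\xi+\sum b_j[D_j]\in\mathcal F_{r-1}.$$

*In particular, $\operatorname{div}R_\xi\in\mathcal S_{r-1}$ implies $\xi\in\mathcal F_{r-1}$.*

*Proof* By Lemma 2.1, the assignment $1_C\mapsto[C]$ defines a linear map $\Psi:\mathcal S_r\to\mathcal F_r/\mathcal F_{r-1}$, which vanishes on $\mathcal S_{r-1}$. It suffices to prove

$$\Psi(\operatorname{div}R_C)=-r[C]\qquad(\operatorname{rank}C\le r).\tag{2.2}$$

Both sides vanish if $C$ has rank less than $r$. If $C$ has rank $r$, Lemma 1.7(i) gives

$$r-\operatorname{div}R_C=\sum_F(r-\operatorname{codim}F)\,1_{F+N_F}.$$

Faces of codimension $r$ have coefficient zero. If $0<\operatorname{codim}F<r$, write

$$F+N_F=(F+\operatorname{span}N_F)\cap(\operatorname{aff}F+N_F).$$

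The normal spaces of the two sets on the right lie in $U(C)\cap N_F^\perp$ and $\operatorname{span}N_F$, respectively. These spaces are orthogonal, and both have dimension less than $r$. By (R2), $\Psi(1_{F+N_F})=0$.

If $C$ has interior points, the remaining face $F=C$ contributes $r[C]$. If it has none, there is no remaining face, and $[C]\in\mathcal F_{r-1}$ by Lemma 2.1. Since $\Psi(1)=0$, this proves (2.2). □

**Theorem 2.3** *Let $H$ be a Hilbert space and $\xi\in\mathcal F(H)$. Then $R_\xi=0$ if and only if $\xi$ is a linear combination of the rules (R1), (R2) and (R3).*

*Proof* Sufficiency is Lemma 1.5. For necessity, Remark 1.8 allows us to work in $X=\mathbb R^n$, where $\xi\in\mathcal F_n$.

Suppose $\xi\in\mathcal F_r$ with $r\ge1$. Write $\xi=\xi'+\nu$, where $\nu\in\mathcal E$ and $\xi'$ involves only ranks at most $r$. Then $R_{\xi'}=-R_\nu$ is affine, so its divergence is constant. Proposition 2.2 gives $\xi\in\mathcal F_{r-1}$.

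By induction, $\xi\in\mathcal E$. Modulo (R1) and (R2), we therefore have $\xi=\sum c_i\{\ell_i\}$, and $\sum c_i\ell_i^2$ is constant.

Let $q(\ell)$ be the class of $\{\ell\}$ modulo (R3), and put $b(\ell,\ell')=q(\ell+\ell')-q(\ell)-q(\ell')$. Rule (R3) says that

$$q(s\ell+t\ell')=s^2q(\ell)+t^2q(\ell')+st\,b(\ell,\ell').$$

Hence $b$ is homogeneous in each variable, and $q$ satisfies the parallelogram law. By the argument of Jordan and von Neumann [7], this law makes $b$ additive in each variable. So $b$ is bilinear and $q(\ell)=\frac12b(\ell,\ell)$.

Write $\ell_i=\sum_{j=0}^n\ell_{ij}x_j$ with $x_0=1$. Constancy of $\sum c_i\ell_i^2$ means that $\sum_ic_i\ell_{ij}\ell_{ik}=0$ for $(j,k)\ne(0,0)$. Also $b(x_0,x_0)=2q(1)=0$. Thus $\sum c_iq(\ell_i)=0$. □

*Remark 2.4* In particular, Moreau's decomposition for polyhedral cones is a consequence of these three rules.

## 3 Main results

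In this section we add the constraints behind the operator $A$. We compare the two kinds of constraint locally. Through Proposition 3.4, $X$ and $Y$ are Euclidean spaces and $A:X\to Y$ is onto.

A step function is *conic* if it is positively homogeneous of degree zero. The *germ* $\phi^x$ of a step function $\phi$ at $x$ is the conic step function that agrees with $\phi(x+\cdot)$ near $0$. The germ of $1_C$ is the indicator of $T_C(x)$ if $x\in C$, and zero otherwise. Hence taking germs preserves $\mathcal S_r$. Moreover, each conic member of $\mathcal S_r$ is a combination of indicators of cones of rank at most $r$.

**Lemma 3.1**

(i) *If $\phi\in\mathcal S_k$ is conic, $k\ge1$ and $e\ne0$, then $\phi^e-\phi^{-e}\in\mathcal S_{k-1}$.*

(ii) *A nonzero step function that vanishes outside a polyhedron $D$ of rank $k\ge1$ does not belong to $\mathcal S_{k-1}$.*

(iii) *Let $\phi\notin\mathcal S_{r-1}$ be a conic step function on a space of dimension $r\ge2$. Then $\phi^e-\phi^{-e}\notin\mathcal S_{r-2}$ for at least $r$ pairwise nonparallel vectors $e$.*

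*Proof* (i) We may take $\phi=1_K$, with $K$ a cone of rank at most $k$. If $e\in U(K)^\perp$, the two germs coincide. Otherwise each germ is zero or the indicator of $K+\mathbb Re$, which has smaller rank.

(ii) Suppose $\phi=\sum c_i1_{C_i}$, with all ranks less than $k$. Choose $z_i\in U(C_i)^\perp\setminus U(D)^\perp$, and put $\Delta_z\psi=\psi(\cdot+z)-\psi$. The product of the operators $\Delta_{z_i}$ annihilates $\phi$.

On the other hand, let $\psi\ne0$ vanish outside $D$, and let $z\notin U(D)^\perp$. Then $\Delta_z\psi\ne0$, because $D$ contains no set $x+\mathbb Zz$. Also $\Delta_z\psi$ vanishes outside $D+[-z,0]$, a polyhedron with the same normal space as $D$. Repeating this argument gives a contradiction.

(iii) We flip cones as in [8]. Write $\phi$ as a combination of indicators of $r$-dimensional simplicial cones. Choose a linear functional $\zeta$ that is nonzero on all their generators. Reversing one generator changes the sign of the indicator modulo $\mathcal S_{r-1}$, since the two cones together form a cone containing a line. Hence

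$$\phi=\phi_++\psi,$$

where $\psi\in\mathcal S_{r-1}$ is conic, and $\phi_+\ne0$ is a combination of indicators of simplicial cones on whose generators $\zeta$ is positive.

The facet hyperplanes of these cones divide the space into open cells. Let $D$ be the convex hull of the closures of the cells on which $\phi_+\ne0$. It is a pointed $r$-dimensional cone, so it has at least $r$ extreme rays, no two of them opposite.

Let $e$ generate an extreme ray. It belongs to one of those closed cells, so $\phi_+^e\neq0$. This germ vanishes outside $T_D(e)$, which has rank $r-1$. By (ii), $\phi_+^e\notin\mathcal S_{r-2}$. Finally, $\phi_+^{-e}=0$, and $\psi^e-\psi^{-e}\in\mathcal S_{r-2}$ by (i). □

Let $\mathcal D(X)$ be spanned by the polynomials of degree at most two and the functions $d_C^2$, with $C$ a polyhedron. Let $\mathcal C(X)$ be spanned by the functions $d_K^2$, with $K$ a cone. This space contains all quadratic forms.

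By Lemma 1.7(ii), for $f\in\mathcal D(X)$ and $x\in X$ there is a unique $f^x\in\mathcal C(X)$ such that

$$f(x+y)=f(x)+\langle\nabla f(x),y\rangle+f^x(y)$$

for small $y$. Its Hessian is $(\nabla^2f)^x$. Expanding $f\circ A$ at a preimage of $z\in Y$ gives

$$f\in\mathcal D(Y),\quad f\circ A\in\mathcal D(X)\quad\Longrightarrow\quad f^z\circ A\in\mathcal C(X).\tag{3.1}$$

**Lemma 3.2** *Let $f\in\mathcal C(X)$.*

(i) *For $e\ne0$, we have $f^e=q+\varphi\circ P_{e^\perp}$, where $q$ is a quadratic form and $\varphi\in\mathcal C(e^\perp)$. In particular, $\nabla^2f^e$ is invariant under translations along $e$.*

(ii) *If $U$ is a subspace and $\nabla^2f$ is invariant along $U^\perp$, then $f=q+\varphi\circ P_U$, where $q$ is a quadratic form and $\varphi\in\mathcal C(U)$. In particular, $f|_U\in\mathcal C(U)$.*

*Proof* (i) Let $f=d_C^2$ with $C$ a cone, and write $e=p+v$ with $p=P_Ce$. Then $f^e=d_K^2$ for $K=T_C(p)\cap v^\perp$. This cone contains $\mathbb Rp$, because $p\perp v$. Pythagoras' theorem gives

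$$d_K^2=d_{v^\perp}^2+d_{K+\mathbb Rv}^2.$$

The first term is a quadratic form, and $K+\mathbb Rv$ is invariant along $e$.

(ii) Take a nonzero $e\in U^\perp$. The functions $f$ and $f^e$ have the same Hessian and are homogeneous of degree two, so they coincide. Apply (i), and repeat the argument for $\varphi$ in $e^\perp$. □

**Proposition 3.3** *Let $U\subset Y$ be a subspace of dimension $r$ that is not conformal. Suppose that $f\in\mathcal C(Y)$, that $f\circ A\in\mathcal C(X)$, and that $\nabla^2f$ is invariant along $U^\perp$. Then $\nabla^2f\in\mathcal S_{r-1}$.*

*Proof* Necessarily $r\ge2$, and we use induction on $r$.

Write $f=q+\varphi\circ P_U$ as in Lemma 3.2. The function $\varphi\circ P_UA$ belongs to $\mathcal C(X)$ and is invariant along $(A^*U)^\perp$. So its restriction to $A^*U$ belongs to $\mathcal C(A^*U)$. The map $P_UA:A^*U\to U$ is bijective, with adjoint $A^*|_U$. We may therefore assume that $U=Y$ and that $A$ is bijective.

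*The case $r=2$.* The function $f$ is continuously differentiable and equals a quadratic form on each of finitely many sectors. For a line $L$ through $0$, add the changes of this quadratic form as the two rays of $L$ are crossed counterclockwise. Each change vanishes on $L$ together with its gradient, so the sum has the form $j(L)d_L^2$. One full turn gives

$$\sum_Lj(L)d_L^2=0.\tag{3.2}$$

We claim that $j(L)=j(L^\perp)$. By cutting, it suffices to check this for $f=d_K^2$, where $K$ is the origin, a ray, or an angle smaller than $\pi$. In the first two cases $j=0$.

For an angle, suppose that a counterclockwise turn enters $K$ across the line $L_1$ and leaves it across $L_2$. The successive quadratic forms are $0$, $d_{L_2}^2$, $\|\cdot\|^2$ and $d_{L_1}^2$. Writing $\delta_L$ for the unit mass at $L$, we get

$$j=\delta_{L_2}+\delta_{L_2^\perp}-\delta_{L_1^\perp}-\delta_{L_1},$$

which proves the claim.

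Thus the finite set $\Sigma=\{L:j(L)\ne0\}$ is invariant under $L\mapsto L^\perp$. The corresponding set for $f\circ A$ is $A^{-1}\Sigma$, and it has the same property. So $\Sigma$ is also invariant under

$$L\mapsto A\big((A^{-1}L)^\perp\big)=AA^*L^\perp,$$

and hence under $AA^*$.

This operator is positive definite with two distinct eigenvalues, so only its two eigenlines have finite orbits. Therefore $\Sigma$ has at most two elements, and (3.2) forces $j=0$. The changes across opposite rays now cancel. Subtracting suitable multiples of squared distances to half-planes leaves a quadratic form. Hence $\nabla^2f\in\mathcal S_1$.

*The case $r\ge3$.* There are at most two conformal hyperplanes in $Y$. Indeed, any two share a nonzero vector and so have the same factor $\lambda$. The nonzero quadratic form $\|A^*v\|^2-\lambda\|v\|^2$ can vanish on at most two hyperplanes.

Suppose $e^\perp$ is not conformal. By (3.1) and Lemma 3.2(i), the induction hypothesis applies to $f^e$ and $f^{-e}$ with the subspace $e^\perp$. Both Hessians belong to $\mathcal S_{r-2}$.

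Consequently, each entry $\phi$ of $\nabla^2f$ satisfies $\phi^e-\phi^{-e}\in\mathcal S_{r-2}$ for all $e\neq0$ outside at most two lines. Since $2<r$, Lemma 3.1(iii) gives $\phi\in\mathcal S_{r-1}$. □

**Proposition 3.4** *Let $\eta\in\mathcal F(Y)$ satisfy $f_\eta\circ A\in\mathcal D(X)$. Then, modulo (R1) and (R2), $\eta$ is a linear combination of conformal polyhedra.*

*Proof* We use the spaces $\mathcal E$ and $\mathcal F_r$ of Sect. 2 in $Y$. Adding to $\eta$ an element of $\mathcal E$, or a multiple of a conformal polyhedron, affects neither the hypothesis nor the conclusion. We argue by induction on $r$ for $\eta\in\mathcal F_r$. The case $r\le1$ is immediate.

Let $r\ge2$. By Lemma 1.6(ii), we may assume that $\eta=\sum c_j[Q_j]$, where each $Q_j=z_j+K_j$ is a nonconformal translate of a cone of rank at most $r$. Put $Z_j=z_j+U(Q_j)^\perp$.

Fix one of these affine subspaces, $Z$, of codimension $r$, and let $U$ be its normal space. Let $\eta_Z$ consist of the terms with $Z_j=Z$. It suffices to prove that $\eta_Z\in\mathcal F_{r-1}$.

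The polyhedra $F+N_F$ associated with $Q_j$ can be defined by finitely many hyperplanes containing $Z_j$. Collect these hyperplanes for all $j$. Choose $z\in Z$ outside all those that do not contain $Z$.

If $Z_j\ne Z$, then $Z_j\not\subset Z$, so the affine hull of $Z\cup Z_j$ has codimension at most $r-1$. Each hyperplane associated with $Q_j$ that passes through $z$ contains this affine hull. By Lemma 1.7(i), the germ of $\nabla^2d_{Q_j}^2$ at $z$ therefore belongs to $\mathcal S_{r-1}$ and is invariant along $U^\perp$. Thus

$$\nabla^2f_\eta^z=\nabla^2f_{\eta_Z}(z+\cdot)+\psi,\qquad\psi\in\mathcal S_{r-1},$$

and both terms on the right are invariant along $U^\perp$.

By (3.1) and Proposition 3.3, the left side belongs to $\mathcal S_{r-1}$. Hence so does $\nabla^2f_{\eta_Z}$, and so does its trace $\operatorname{div}R_{\eta_Z}$. Proposition 2.2 gives $\eta_Z\in\mathcal F_{r-1}$. □

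We can now prove the classification.

**Theorem 3.5** *Let $A:H\to Y$ be a bounded linear operator with dense range between real Hilbert spaces. Let $C_i\subset H$ and $Q_j\subset Y$ be finitely many polyhedra, and let $a_i,b_j\in\mathbb R$. Then*

$$\sum_ia_i(I-P_{C_i})+\sum_jb_jA^*(I-P_{Q_j})A=0$$

*if and only if the pair $\big(\sum a_i[C_i],\sum b_j[Q_j]\big)$ is a linear combination of the rules (R1)–(R4).*

*Proof* Sufficiency is Lemma 1.5. Conversely, let $(\xi,\eta)$ be an identity. By Remark 1.8, we may assume that $A$ maps a Euclidean space $X$ onto a Euclidean space $Y$.

The function $f_\xi+f_\eta\circ A$ is constant, so $f_\eta\circ A\in\mathcal D(X)$. By Proposition 3.4, rules (R1) and (R2) in $Y$ reduce $\eta$ to a combination of conformal polyhedra. Rule (R4) moves these to $X$. What remains is an identity $(\xi',0)$, to which Theorem 2.3 applies. □

**Corollary 3.6** *Consider two problems (1.3) with polyhedral sets, the same four linear operators, and the same parameters $\sigma_i,\lambda_i$. Assume that $A_1$ and $B_1$ have dense range. Attach to each problem the pairs*

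$$\Big(\sigma_1\sum\alpha_i[C_i],\ \sigma_2\lambda_1\sum\beta_i[D_i]\Big),\qquad\Big(\sigma_1\sum\gamma_j[Q_j],\ \sigma_2\lambda_1\sum\delta_j[\Theta_j]\Big).$$

*The two problems have the same operator $S$ if and only if their first pairs differ by a combination of rules for $A_1$, and their second pairs differ by a combination of rules for $B_1$.*

*Proof* The terms containing $G^*G$ cancel in the difference of the two operators. The remaining terms act separately on $x$ and $y$. Apply Theorem 3.5 to each variable. □

When $T_1$ and $T_2$ are the identity maps, this is also the exact condition for (1.4), with given $\tau_n\in(0,1)$, to produce the same sequence from every starting point.

Finally, we decide when a single constraint can be simplified. Let

$$Q=\{y\in Y:\langle a_i,y\rangle\le b_i,\ i=1,\dots,m\},$$

where the $a_i$ are linearly independent. Join $i$ and $j$ if $\langle a_i,a_j\rangle\ne0$. We call the connected components of this graph the *blocks* of $Q$.

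**Corollary 3.7** *For such a polyhedron $Q$, the following statements hold.*

(i) *$R_Q$ is a linear combination of residuals of polyhedra of rank at most $k$ if and only if every block has at most $k$ elements.*

(ii) *Let $A$ have dense range. Then $A^*R_QA$ is a linear combination of residuals of polyhedra in $H$ if and only if the normals of each block span a conformal subspace.*

*Proof* Sufficiency follows from (R2) and (R4). For necessity, we work in finite dimensions. We first show that if $K=\{y:\langle a_i,y\rangle\le0,\ i\le r\}$ has independent normals forming one block, then

$$\nabla^2d_K^2\notin\mathcal S_{r-1}.\tag{3.3}$$

This is clear for $r=1$. For $r\ge2$, remove a leaf of a spanning tree, and renumber so that $a_1,\dots,a_{r-1}$ still form one block. Choose $e\in U(K)$ orthogonal to these vectors, with $\langle a_r,e\rangle=-1$. Put $f=d_K^2$. Then $f^e$ is the squared distance to the cone defined by the first $r-1$ inequalities. By induction, $\nabla^2f^e\notin\mathcal S_{r-2}$.

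Now write $-e=p+v$ with $p=P_K(-e)$. Then $p\in U(K)$ and $v\ne0$. Let $J=\{i:\langle a_i,p\rangle=0\}$, and write $v=\sum_{i\in J}\mu_ia_i$ with $\mu_i\ge0$. The cone $T_K(p)\cap v^\perp$ is defined by equations for the indices with $\mu_i>0$, and by inequalities for the other indices in $J$.

Let $s$ be the number of these inequalities. Project their normals onto the subspace defined by the equations, and apply (R2). This gives $\nabla^2f^{-e}\in\mathcal S_s$.

We have $s\le r-1$. Equality would force $p=0$ and make $e$ parallel to a single $a_i$, necessarily $a_r$. Then $a_r$ would be orthogonal to all the other normals, which is impossible. Hence $\nabla^2f^{-e}\in\mathcal S_{r-2}$, and Lemma 3.1(i) proves (3.3).

Given a block of $Q$ of size $r$, choose $z\in Q$ at which exactly its inequalities are active. Then $(d_Q^2)^z=d_K^2$, with $K$ as in (3.3).

In (i), we have $\nabla^2d_Q^2\in\mathcal S_k$, and the same holds for its germ at $z$. So $r\le k$. In (ii), relation (3.1) gives $d_K^2\circ A\in\mathcal C(X)$. If $U(K)$ were not conformal, Proposition 3.3 would contradict (3.3). □

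For example, the normals of $\{y\in\mathbb R^n:y_1\le\dots\le y_n\}$, $n\ge2$, form one block. So the residual of isotonic regression is not a linear combination of residuals of polyhedra of rank less than $n-1$.

## 4 Numerical examples

All values in this section are exact and can be checked by hand.

*Example 4.1* In $\mathbb R^2$, let

$$K_1=\{0\le x_2\le x_1\},\qquad W=\{x_1+x_2\ge0\},\qquad K_2=W\cap\{x_2\ge0\}.$$

Let $E=\{x_1=x_2\}$ and $E^-=\{x_2\le x_1\}$, and write $\equiv$ for equality modulo the rules. Cutting $K_2$ by $E$ gives

$$[K_2]+[W\cap E]\equiv[K_1]+[W\cap E^+].$$

Apply (R2) to the two intersections, and use $[E]\equiv[E^+]+[E^-]$. We obtain $[K_1]\equiv[K_2]+[E^-]$.

Now take $A=\operatorname{diag}(1,2)$ and $Q=\{y_2\le2y_1\}$. Then $A^{-1}Q=E^-$, with factor $\lambda=8/5$. Therefore

$$R_{K_1}=R_{K_2}+\tfrac58A^*R_QA.\tag{4.1}$$

One acute angle in the domain thus gives the same operator (1.2) as an obtuse angle together with a range constraint. Table 1 illustrates this. In contrast, Corollary 3.7(ii) shows that $A^*R_{K_1}A$ is not a linear combination of polyhedral residuals in the domain.

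**Table 1** The three terms of (4.1)

| $x$ | $R_{K_1}x$ | $R_{K_2}x$ | $\frac58A^*R_QAx$ |
|---|---|---|---|
| $(0,2)$ | $(-1,1)$ | $(0,0)$ | $(-1,1)$ |
| $(-2,0)$ | $(-2,0)$ | $(-1,-1)$ | $(-1,1)$ |
| $(-3,-1)$ | $(-3,-1)$ | $(-2,-2)$ | $(-1,1)$ |
| $(2,-1)$ | $(0,-1)$ | $(0,-1)$ | $(0,0)$ |

*Example 4.2* Density of the range cannot be dropped. Let $A:\mathbb R\to\mathbb R^2$ be given by $At=(t,0)$, and let $Q=\{y_2\ge0,\ y_2\ge y_1\}$. Then $d_Q^2(At)=\frac12\max\{t,0\}^2$, so

$$A^*R_QA=\tfrac12R_{(-\infty,0]}.$$

Every conformal polyhedron here has rank at most one. If this identity followed from the rules, $R_Q$ would be a combination of residuals of rank at most one. This contradicts Corollary 3.7(i), since the two normals of $Q$ are not orthogonal.

*Example 4.3* Polyhedrality cannot be dropped. Rules (R1) and (R2) remain valid for all closed convex sets, with $U(C)$ the orthogonal complement of the lineality space. Let $K=\{x_3\ge(x_1^2+x_2^2)^{1/2}\}\subset\mathbb R^3$. Moreau's decomposition gives $R_K+R_{-K}-R_{\{0\}}=0$.

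Let $\mu(C)$ be the area of the part of $\partial C\cap\partial K$ in the unit ball. Planes meet $\partial K$ in sets of area zero, so $\mu$ annihilates (R1) and (R3).

Suppose $C$ contains a line with direction $z$. The surfaces $\partial C$ and $\partial K$ have the same tangent plane at almost every point of their intersection, and this plane contains $z$. The tangent planes of $\partial K$ contain $z$ along at most two rays. Hence $\mu(C)=0$. Since $\partial(C\cap D)\subset\partial C\cup\partial D$, it follows that $\mu$ also annihilates (R2).

However, $\mu(K)+\mu(-K)-\mu(\{0\})=\mu(K)>0$. So this identity does not follow from the rules.

## 5 Conclusions

For polyhedral sets and one bounded linear operator with dense range, four elementary rules generate all linear identities among the operators $I-P_C$ and $A^*(I-P_Q)A$. They describe exactly the information about the constraints that is lost in forming the operator (1.2). Examples 4.2 and 4.3 show that further rules are needed when the range is not dense or the sets are not polyhedral. We have not classified the identities in those cases, nor those involving several different operators on the same variable.
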